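# How large must a variational family be for the integrated likelihood ratio test to have the Wilks phenomenon?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu showed that the integrated likelihood ratio test has a chi-squared limit when its weight functions are normal variational approximations with unrestricted covariance. We ask whether a smaller family can be used, and prove lower bounds for weights fitted by Kullback–Leibler minimization in normal location models. Let $p$ and $p_0$ be the dimensions of the full and the null model. If the null distribution is free of the Fisher information, then a continuously parametrized family with unique fits has at least $\{p(p+1)-p_0(p_0+1)\}/2$ parameters besides location. Our main result is quantitative. Take $d$ tested and $d$ nuisance parameters, and any family of $M$ shapes, normal or not, subject to a bound on their densities and variances. As the cross information varies, the null distribution moves by at least a constant times $dM^{-2/d^2}$. A matching construction shows that some such family admits an asymptotically exact common critical value if and only if $M^{1/d^2}/d^{1/4}\to\infty$. A different statistic avoids this cost. Under regularity conditions that allow unbounded likelihoods, a difference of tempered evidence lower bounds has the chi-squared limit with only $p+1$ variational parameters.

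Key words: evidence lower bound, fractional Bayes factor, integrated likelihood, lower bound, variational inference.

## 1 Introduction

The likelihood ratio test (LRT) can be calibrated without knowing the Fisher information, because its null limit is the same in all regular models (Wilks, 1938). Wang and Xu (2020) established this Wilks phenomenon for the generalized fractional Bayes factor, which contains the proposals of Aitkin (1991) and O'Hagan (1995). Their statistic integrates a power of the likelihood against a power posterior, so it can be used when the likelihood is unbounded.

To reduce computation, Wang and Xu replaced the power posterior by a general weight function and called the result the integrated likelihood ratio test. Their Theorem 3 preserves the chi-squared limit if the weight satisfies the conclusion of the Bernstein–von Mises theorem and a tail condition. They verified this for the Rényi variational approximation over all normal distributions, a family with $p(p+3)/2$ parameters. In practice, variational inference usually minimizes the Kullback–Leibler divergence over a much smaller family (Blei et al., 2017). It is therefore natural to ask how far their theorem extends.

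It is not hard to show that the mean-field family fails, and we compute its error. This does not settle the question. The weight enters the limit through a single number, so a poor approximation of the posterior could still give a correct test. Indeed, a suitably scaled isotropic normal weight does so. We prove that Kullback–Leibler fitting over a small family cannot produce such weights, under the conditions stated in the abstract. With $d$ tested and $d$ nuisance parameters, the shape of the weight needs $(1/4+o(1))d^2\log_2d$ bits, and the constant $1/4$ is sharp. With $O(d^2)$ bits, every valid common critical value gives vanishing power against some alternatives that the LRT detects with probability tending to one.

We then apply the variational approximation one step earlier, to the four marginal likelihoods in the generalized fractional Bayes factor. The approximation errors do not vanish, but they cancel, and an isotropic normal family suffices.

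The large sample theory of variational inference is closely related. Wang and Blei (2019) and Avella Medina et al. (2022) identified the limits of variational posteriors and of their tempered versions. Zhang and Yang (2024) expanded the mean-field evidence lower bound to constant order in regular models. Kariya and Watanabe (2020) used an untempered variational free energy to test homogeneity in a normal mixture. Our Theorems 1 and 4 follow this line of work.

The limitations of particular families have also been studied. Bhatia et al. (2022) considered normal families with low rank structure, and Margossian et al. (2024) proved that a factorized normal approximation cannot match several measures of uncertainty at once. Our main contributions, Theorems 2 and 3, impose no normality or factorization. To our knowledge, lower bounds of this kind for the calibration of a test are new.

Section 2 treats normal weights in regular models. Section 3 gives the lower bounds, and Section 4 studies evidence lower bounds. Section 5 contains two examples and Section 6 concludes. The proofs are in the Appendices.

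## 2 Integrated likelihood ratio test with variational weights

Let $\mathbf X^n=(X_1,\dots,X_n)$ be iid from $P_\theta$, with likelihood $p_n(\theta)$. Here $\theta=(\nu^\top,\xi^\top)^\top\in\mathbb R^p$, $\nu\in\mathbb R^{p_0}$ and $0\le p_0<p$. We test $\xi=\xi_0$, and $\theta_0=(\nu_0^\top,\xi_0^\top)^\top$ denotes a null point. For a $p\times p$ matrix $A$, let $A_\nu$ be its upper left $p_0\times p_0$ block and $A_{\xi|\nu}$ the Schur complement of that block.

Given a prior density $\pi$ and $t>0$, put
$$L_t=\int p_n(\theta)^t\pi(\theta)\,d\theta,\qquad \pi_t(\theta|\mathbf X^n)=p_n(\theta)^t\pi(\theta)/L_t .$$
Define $L_t^{(0)}$ and $\pi_{0,t}$ in the same way for the null model with prior $\pi_0$. Throughout, $a>b>0$ are fixed and $s=(a-b)/b$. The generalized fractional Bayes factor and the integrated likelihood ratio statistic are
$$\Lambda_{a,b}=\frac{L_a/L_b}{L_a^{(0)}/L_b^{(0)}},\qquad
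\Lambda^*_{a,b}=\frac{\int p_n(\theta)^{a-b}\hat q(\theta)\,d\theta}{\int p_n(\nu,\xi_0)^{a-b}\hat q_0(\nu)\,d\nu},$$
where $\hat q$ and $\hat q_0$ are data dependent densities. The normalized statistic is
$$T^*=\frac{2}{a-b}\log\Lambda^*_{a,b}+\frac{p-p_0}{a-b}\log\frac ab. \tag{1}$$

We call $\hat q$ a *variational weight* from a family $\mathcal Q$ if it minimizes $\mathrm{KL}(q\|\pi_b)=\int q\log(q/\pi_b)$ over $q\in\mathcal Q$, and similarly for $\hat q_0$. In this section an optimization error of $o_P(1)$ is allowed. Unless stated otherwise, probabilities are taken under $\theta_0$.

**Assumption 1.** *The score $\dot\ell_{\theta_0}$ has mean zero and positive definite covariance $I=I(\theta_0)$. Let $\Delta_n=n^{-1/2}\sum_iI^{-1}\dot\ell_{\theta_0}(X_i)$ and $Z_n(h)=p_n(\theta_0+h/\sqrt n)/p_n(\theta_0)$. The remainder*
$$r_n(h)=\log Z_n(h)-h^\top I\Delta_n+\tfrac12h^\top Ih$$
*tends to zero in probability, uniformly on bounded sets. The priors are continuous and positive at $\theta_0$ and $\nu_0$.*

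**Assumption 2.** *As $\theta\to\theta_0$, $\mathrm{KL}(P_{\theta_0}\|P_\theta)=(\frac12+o(1))(\theta-\theta_0)^\top I(\theta-\theta_0)$. For some $C$ and all $\theta$,*
$$\mathrm{KL}(P_{\theta_0}\|P_\theta)+|\log\pi(\theta)|+|\log\pi_0(\nu)|\le Ce^{C\|\theta\|}.$$

Assumption 1 and the expansion in Assumption 2 are also used by Wang and Xu. The growth bound keeps the variational criterion finite. Neither assumption requires a bounded likelihood.

We call $\pi_t$ *$\sqrt n$-consistent* if $L_t$ is finite for large $n$ and $\pi_t\{\|\theta-\theta_0\|>M_n/\sqrt n\}\to0$ in probability whenever $M_n\to\infty$. Propositions 2 and 3 of Wang and Xu give sufficient conditions. For local alternatives with $\sqrt n(\theta_n-\theta_0)\to\eta$, write $\lambda=\eta_\xi^\top I_{\xi|\nu}\eta_\xi$, where $\eta_\xi$ consists of the last $p-p_0$ coordinates of $\eta$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $a-b\le1$, and $\pi_b$, $\pi_{0,b}$ are $\sqrt n$-consistent. Let $\sqrt n(\theta_n-\theta_0)\to\eta$.*

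*(a) For variational weights from the families of all normal densities, $T^*\rightsquigarrow\chi^2(p-p_0,\lambda)$ under $\theta_n$.*

*(b) For variational weights from the normal densities with diagonal covariance, $T^*\rightsquigarrow\chi^2(p-p_0,\lambda)+\delta_{\rm MF}$ under $\theta_n$, where*
$$\delta_{\rm MF}=\frac1{a-b}\log\frac{(1+s)^{p-p_0}\,|\mathbf I_{p_0}+sR_\nu|}{|\mathbf I_p+sR|},\qquad R_{jk}=\frac{I_{jk}}{\sqrt{I_{jj}I_{kk}}}.$$
*Moreover $\delta_{\rm MF}\ge0$, with equality if and only if $I_{jk}=0$ whenever $j>p_0$ and $k\ne j$.*

Thus the mean-field test exceeds every nominal level, unless each tested coordinate is orthogonal to all other coordinates.

## 3 Lower bounds for general variational families

A method that works in all regular models must work in normal location models. In this section $X_i\sim\mathcal N(\theta,A^{-1})$ and the priors are flat. The Fisher information is $A$, and $\pi_b=\mathcal N(\bar X,(bnA)^{-1})$.

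A *shape* is a density $q$ on $\mathbb R^p$ with mean zero, finite covariance $\Sigma_q$ and finite entropy $H(q)=-\int q\log q$. A set $\mathcal S$ of shapes generates the variational family
$$\theta=m+u/\sqrt{bn},\qquad m\in\mathbb R^p,\quad u\sim q\in\mathcal S.$$
Up to an additive term depending only on $A$, the divergence from $\pi_b$ is
$$\tfrac{bn}2(m-\bar X)^\top A(m-\bar X)+\ell_q(A),\qquad \ell_q(A)=\tfrac12\operatorname{tr}(A\Sigma_q)-H(q). \tag{2}$$
Hence the variational weight has $m=\bar X$ and a shape $q_A$ that minimizes $\ell_q(A)$. The numerator of $\Lambda^*_{a,b}$ equals $p_n(\bar X)^{a-b}\exp\{f_{q_A}(A)\}$, where
$$f_q(A)=\log\int \exp(-s\,u^\top Au/2)\,q(u)\,du .$$

Let $\hat\nu$ maximize the null likelihood. For the denominator, we require only that the law of $\sqrt{bn}(\nu-\hat\nu)$ under $\hat q_0$ be determined by $A_\nu$. This covers both the exact power posterior and variational weights of the above form. The denominator is then $p_n(\hat\nu,\xi_0)^{a-b}\exp\{f_0(A_\nu)\}$ for some function $f_0$. For the exact power posterior, $f_0=-(p_0/2)\log(a/b)$.

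It follows that, for every $n$,
$$T^*=W+\delta(A),\qquad \delta(A)=\frac{2f_{q_A}(A)-2f_0(A_\nu)+(p-p_0)\log(a/b)}{a-b}, \tag{3}$$
where $W$ is twice the log likelihood ratio statistic. Its law is $\chi^2(p-p_0)$ under the null hypothesis and noncentral chi-squared otherwise. The null distribution of $T^*$ is therefore free of the Fisher information exactly when $\delta$ is constant.

**Theorem 2.** *Let $\mathcal S=\{q_\zeta:\zeta\in U\}$, where $U\subset\mathbb R^k$ is open or closed. Suppose $\Sigma_{q_\zeta}$ and $H(q_\zeta)$ are continuous in $\zeta$, and $\zeta\mapsto\ell_{q_\zeta}(A)$ has a unique minimizer for each positive definite $A$. If $\delta$ is constant, then*
$$k\ge\{p(p+1)-p_0(p_0+1)\}/2 .$$
*If in addition the denominator uses the exact power posterior, then $k\ge p(p+1)/2$.*

The family of all normal distributions attains the second bound.

Theorem 2 leaves open whether a small family can make $\delta$ nearly constant. To study this, let $p=2d$ and $p_0=d$, and consider
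$$A_D=\begin{pmatrix}\mathbf I_d&D\\D^\top&\mathbf I_d\end{pmatrix},\qquad D\in\mathcal D=\{D\in\mathbb R^{d\times d}:\|D\|_{\rm op}\le1/2\}.$$
All these matrices have eigenvalues in $[1/2,3/2]$.

Let $\mathcal S$ consist of $M$ shapes, with ties in (2) broken by a fixed order. Any family stored with finite precision has this form, and $\log_2M$ is the number of bits needed to specify a shape. Call a shape *$K$-regular* if
$$\sup q\le K^d,\qquad \operatorname{tr}\Sigma_q\le Kd .$$
We measure the failure of the Wilks phenomenon by
$$\operatorname{osc}(\mathcal S)=\sup_{D\in\mathcal D}\delta(A_D)-\inf_{D\in\mathcal D}\delta(A_D).$$

**Theorem 3.** *Let $K\ge12$. There are constants $c,C>0$, depending only on $a,b,K$, such that the following hold for all $d,M\ge1$.*

*(a) Every set of at most $M$ $K$-regular shapes satisfies $\operatorname{osc}(\mathcal S)\ge c\,d\,M^{-2/d^2}$.*

*(b) Some set of at most $M$ $K$-regular normal shapes satisfies $\operatorname{osc}(\mathcal S)\le C\,d\,M^{-2/(d^2+2)}$.*

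**Remark 1.** Part (a) depends on how the weight is fitted, so it cannot follow from counting alone. Take the shapes $\mathcal N(0,\tau\mathbf I_{2d})$, with $\tau$ on a grid of mesh $1/d$ in $[2/3,2]$. Choose $\tau$ to bring $\log|\mathbf I_{2d}+s\tau A_D|$ closest to $2d\log(1+s)$. This rule uses $O(d)$ shapes and has bounded oscillation. The proof of (a) uses only that the criterion (2) is affine in $A$. It remains valid if $-H(q)$ is replaced by any other penalty on the shape.

**Remark 2.** Some bound on the density is necessary, because a nearly degenerate weight reproduces the LRT. Only the selected shapes need to be regular. This is automatic if all shapes are log-concave and $\mathcal S$ contains the standard normal. Indeed, a selected $q$ then has
$$\tfrac14\operatorname{tr}\Sigma_q-H(q)\le-d\log(2\pi).$$
The normal bound on entropy gives $\operatorname{tr}\Sigma_q\le12d$. The inequality $\sup q\le e^{2d-H(q)}$ for log-concave densities on $\mathbb R^{2d}$ (Bobkov and Madiman, 2011) gives $\sup q\le12^d$.

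**Corollary 1.** *Fix $\alpha\in(0,1)$ and $K\ge12$, and let $d\to\infty$. Consider sets of at most $M_d$ $K$-regular shapes, and tests that reject when $T^*>c_d$, where $c_d$ does not depend on $D$.*

*(a) The sets and critical values can be chosen so that the size tends to $\alpha$ uniformly on $\mathcal D$ if and only if $M_d^{1/d^2}/d^{1/4}\to\infty$.*

*(b) Suppose $\log M_d=O(d^2)$ and the size is at most $\alpha$ throughout $\mathcal D$. Then there are $\kappa>0$ and $D_d\in\mathcal D$ such that the power at $D_d$ tends to zero against all alternatives with noncentrality at most $\kappa d$.*

In comparison, the power of the LRT tends to one as soon as the noncentrality is of larger order than $\sqrt d$.

The Rényi criterion used by Wang and Xu is not affine in $A$, so Theorems 2 and 3 do not cover it. For normal families we have the following result.

**Proposition 1.** *In the normal location model, let the denominator use the exact power posterior. Let $\hat q$ maximize $\int q^\gamma\pi_b^{1-\gamma}$ over a family of normal densities that is invariant under translations and dilations. Suppose $0<\gamma<1$ and $s\le2(1-\gamma)/\gamma$. Then $T^*\le W$, with equality if and only if $\hat q=\pi_b$.*

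For the choice $a=2/3$, $b=1/3$ recommended by Wang and Xu, this covers all $\gamma\le2/3$.

## 4 Wilks phenomenon of evidence lower bounds

We return to the general model of Section 2. Let $\phi_A$ be the density of $\mathcal N(0,A^{-1})$, and put
$$G(A)=\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\phi_A).$$
Call $\mathcal Q$ *admissible* if the following conditions hold:

- it is invariant under the maps $\theta\mapsto m+\tau\theta$, $\tau>0$;
- it contains every density that is a weak limit of its members;
- for each $A$, the infimum $G(A)$ is finite and is approached by members having some finite exponential moment.

The isotropic, diagonal and unrestricted normal families are admissible. So is the family of all product densities.

The tempered evidence lower bound is
$$\mathcal E_t=\sup_{q\in\mathcal Q}\int q\log\frac{p_n^t\,\pi}{q}=\log L_t-\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi_t). \tag{4}$$
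Define $\mathcal E_t^{(0)}$ for the null model with a family $\mathcal Q_0$, and put
$$\log\Lambda^V_{a,b}=\mathcal E_a-\mathcal E_b-\mathcal E_a^{(0)}+\mathcal E_b^{(0)} .$$
Let $T^V$ be its normalization as in (1).

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $\mathcal Q$ and $\mathcal Q_0$ are admissible, and $\pi_t$, $\pi_{0,t}$ are $\sqrt n$-consistent for $t=a,b$. Then*
$$\log\Lambda^V_{a,b}=\log\Lambda_{a,b}+o_P(1).$$
*If $\sqrt n(\theta_n-\theta_0)\to\eta$, then $T^V\rightsquigarrow\chi^2(p-p_0,\lambda)$ under $\theta_n$. In normal location models with flat priors, $T^V=W$ for all $n$, $p$ and $A$.*

In particular, the $(p+1)$-parameter family $\mathcal N(m,\tau\mathbf I_p)$ suffices.

## 5 Examples

### 5.1 Poisson model

Let each observation be a pair of independent Poisson counts with means $e^{\nu+\xi}$ and $e^\xi$. We test $\xi=0$ with normal priors, $a=2/3$ and $b=1/3$. This is a full-rank exponential family, so Proposition 3 of Wang and Xu gives Assumption 1 and consistency. Assumption 2 follows from the formula for the Poisson divergence. Theorem 1 gives
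$$\delta_{\rm MF}=-3\log\left\{1-\frac{e^{\nu_0}}{4(1+e^{\nu_0})}\right\},$$
so the null limit depends on the nuisance parameter.

For $d$ independent pairs with separate parameters, the shifts add. With $d=20$ and large nuisance parameters, the limiting size of the nominal 5% mean-field test is about 0.82. The test based on $T^V$, with the same variational family, has limiting size 0.05.

### 5.2 Normal mixture model

Consider $\frac12\mathcal N(0,1)+\frac12\mathcal N(\mu,\sigma^2)$, with $\theta=(\mu,\log\sigma^2)^\top$ and a normal prior, and test $\theta=0$. The likelihood is unbounded. The proof of Proposition 4 of Wang and Xu gives Assumption 1 and $\sqrt n$-consistency for $t<1$, in a smoothly equivalent parametrization.

The likelihood ratio $r$ of one observation is at least $1/2$, so
$$\mathrm{KL}(P_0\|P_\theta)=E_0(r-1-\log r)\le\log2.$$
The function $(r-1-\log r)/(\sqrt r-1)^2$ is bounded on $[1/2,\infty)$ and tends to 2 as $r\to1$. Differentiability in quadratic mean therefore yields the expansion in Assumption 2. Hence, for $0<b<a<1$ and the isotropic normal family, $T^V$ has the limit $\chi^2(2,\eta_1^2/4+\eta_2^2/8)$ under local alternatives.

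## 6 Conclusion

Under the conditions of Theorems 2 and 3, Kullback–Leibler variational weights cannot give the integrated likelihood ratio test the Wilks phenomenon unless the family is large. When the numbers of tested and nuisance parameters are equal, the required description length is at least quadratic in the dimension, and we determined its leading constant on the class $\mathcal D$. These bounds concern calibration without the Fisher information. A user who knows that matrix can subtract the shift in (3).

Differences of tempered evidence lower bounds need neither a large family nor such a correction. Our positive results assume nonsingular Fisher information. We do not know the corresponding lower bounds for Rényi fitting over non-normal families.

# Appendices

## Appendix A Preliminary results

The first lemma restates Lemmas 1, 3 and 5 of Wang and Xu (2020). Let $\Delta_n^{(0)}$ be the analogue of $\Delta_n$ for the null model, and put
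$$W_n=\Delta_n^\top I\Delta_n-\Delta_n^{(0)\top}I_\nu\Delta_n^{(0)}.$$

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) If $\pi_t$ is $\sqrt n$-consistent, then*
$$L_t/p_n(\theta_0)^t=(1+o_P(1))\,\pi(\theta_0)\{2\pi/(tn)\}^{p/2}|I|^{-1/2}\exp(t\Delta_n^\top I\Delta_n/2).$$

*(b) If $\sqrt n(\theta_n-\theta_0)\to\eta$, then any statistic equal to $W_n+o_P(1)$ under $\theta_0$ converges in distribution to $\chi^2(p-p_0,\lambda)$ under $\theta_n$.*

The next lemma uses a variational convergence argument of the kind in Wang and Blei (2019). Like Lemma 1(a), it also applies to the null model.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $\pi_t$ is $\sqrt n$-consistent and $\mathcal Q$ is admissible. Then $\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi_t)\to G(I)$ in probability.*

*Suppose further that $G(I)$ has a unique minimizer $q^*$. Then, under any $o_P(1)$-approximate minimizer of $\mathrm{KL}(q\|\pi_t)$, the law of $u=\sqrt t\{\sqrt n(\theta-\theta_0)-\Delta_n\}$ converges weakly to $q^*$ in probability.*

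*Proof.* Let $\rho_n$ be the density of $u$ under $\pi_t$, and put
$$\varepsilon_n(h)=tr_n(h)+\log\{\pi(\theta_0+h/\sqrt n)/\pi(\theta_0)\}.$$
By Lemma 1(a),
$$\log\rho_n(u)=\log\phi_I(u)+\varepsilon_n(\Delta_n+u/\sqrt t)+o_P(1), \tag{5}$$
where the last term does not depend on $u$. By Scheffé's lemma, $\rho_n\to\phi_I$ in total variation, in probability.

*Upper bound.* Fix $h$. Since $EZ_n(h)\le1$, the variables $r_n(h)^+$ are uniformly integrable, and so $Er_n(h)^+\to0$. Assumption 2 gives $Er_n(h)\to0$. Hence $E|\varepsilon_n(h)|\to0$. Also,
$$E|\log Z_n(h)|\le n\mathrm{KL}(P_{\theta_0}\|P_{\theta_0+h/\sqrt n})+2,$$
so $E|\varepsilon_n(h)|\le C(1+\|h\|^2)e^{C\|h\|/\sqrt n}$.

Let $q\in\mathcal Q$ have an exponential moment and finite divergence from $\phi_I$. Dominated convergence gives, for each fixed $z$,
$$\int|\varepsilon_n(z+v/\sqrt t)|\,q(v)\,dv=o_P(1).$$
Since $\Delta_n$ is tight, this remains true when $z=z_n$ is a point of the lattice $\epsilon\mathbb Z^p$ nearest to $\Delta_n$.

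Use the candidate $u=v+\sqrt t(z_n-\Delta_n)$ with $v\sim q$. By (5), its divergence from $\rho_n$ is $\mathrm{KL}(q\|\phi_I)+O(\epsilon)+o_P(1)$. As $q$ and $\epsilon$ are arbitrary, the infimum is at most $G(I)+o_P(1)$.

*Lower bound.* Let $q_n$ be approximate minimizers, written in the coordinate $u$. Every subsequence has a further subsequence along which, almost surely, $\rho_n\to\phi_I$ in total variation and $\limsup\mathrm{KL}(q_n\|\rho_n)\le G(I)$. The inequality
$$q_n(B)\log\{1/\rho_n(B)\}\le\mathrm{KL}(q_n\|\rho_n)+\log2$$
shows that $q_n$ is tight.

Suppose $q_n\to q$ weakly along a further subsequence. By joint lower semicontinuity,
$$\mathrm{KL}(q\|\phi_I)\le\liminf\mathrm{KL}(q_n\|\rho_n)\le G(I).$$
Thus $q$ has a density, belongs to $\mathcal Q$, and attains $G(I)$. Both assertions follow. □

For a random vector $y$ in $\mathbb R^d$, let $H(y)$ be its entropy and let $N(y)=e^{2H(y)/d}/(2\pi e)$. The next lemma is related to the moment–entropy inequalities of Lutwak et al. (2004). Its proof uses the triangular transport argument of Talagrand (1996) and a noisy coupling of the type used by Bai et al. (2023).

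**Lemma 3.** *Let $w,y$ be random vectors in $\mathbb R^d$ with finite entropies. Suppose $Ew=0$ and $E\|w\|^2,E\|y\|^2\le Ld$. Then*
$$E\log\int e^{w^\top v}P_y(dv)\ge\frac{d\,N(w)N(y)}{4(1+L)} .$$

*Proof.* Let $V$ be a real variable with a density and finite variance. Write $V=S(g)$, where $g$ is standard normal with density $\phi$ and $S$ is nondecreasing. Integration by parts, Jensen's inequality and a change of variables give
$$E\{gS(g)\}=\int\phi\,dS\ge ES'(g)\ge\exp\{E\log S'(g)\}=e^{H(V)}/\sqrt{2\pi e}.$$

Apply this to the successive conditional distributions of the coordinates of $y$. We obtain $y$ as a triangular function of a standard normal vector $g'$. The matrix $B=E(g'y^\top)$ is triangular, and Jensen's inequality gives
$$B_{jj}\ge\exp\{H(y_j|y_1,\dots,y_{j-1})\}/\sqrt{2\pi e}.$$
By the chain rule, $|B|\ge N(y)^{d/2}$. The inequality of arithmetic and geometric means then gives $E(g'^\top y)\ge dN(y)^{1/2}$.

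Apply the same construction to $Bw$, with a standard normal vector $g$. Since $N(Bw)=|B|^{2/d}N(w)$,
$$E(g^\top Bw)\ge d\sigma,\qquad \sigma=\{N(w)N(y)\}^{1/2}\le L .$$

Now let $(g,g')$ be jointly normal with cross covariance $\rho\mathbf I_d$, where $0\le\rho\le1/2$. Expand $w$ and $y$ in Hermite polynomials. In $E(w^\top y)$, the term of degree zero vanishes and the term of degree one is $\rho E(g^\top Bw)$. By Cauchy–Schwarz, the remaining terms sum to at most $\rho^2Ld$ in absolute value.

By data processing, the mutual information of $w$ and $y$ is at most $-(d/2)\log(1-\rho^2)\le\rho^2d$. The Gibbs variational inequality, applied conditionally on $w$, yields
$$E\log\int e^{w^\top v}P_y(dv)\ge E(w^\top y)-E\,\mathrm{KL}(P_{y|w}\|P_y)\ge d\{\rho\sigma-\rho^2(1+L)\}.$$
Take $\rho=\sigma/\{2(1+L)\}$. □

## Appendix B Proofs in Section 2

*Proof of Theorem 1.* The unique minimizer for $G(I)$ is $\mathcal N(0,\Sigma)$, where $\Sigma=I^{-1}$ in case (a) and $\Sigma=\operatorname{diag}(1/I_{jj})$ in case (b). By Lemma 2, the weight for $h=\sqrt n(\theta-\theta_0)$ is normal with mean $\Delta_n+o_P(1)$ and covariance $\Sigma/b+o_P(1)$.

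For a large constant $C$, this weight is bounded by $Ce^{-\|h\|^2/C}$ with probability arbitrarily close to one. Since $EZ_n(h)^{a-b}\le1$, the integral of $Z_n^{a-b}$ against the weight outside a large ball is arbitrarily small in probability. Using Assumption 1 inside the ball, we obtain
$$\int\{p_n(\theta)/p_n(\theta_0)\}^{a-b}\hat q(\theta)\,d\theta=|\mathbf I_p+s\Sigma I|^{-1/2}\exp\{(a-b)\Delta_n^\top I\Delta_n/2\}+o_P(1).$$
The same argument applies to the null model. The determinant equals $(a/b)^p$ in case (a) and $|\mathbf I_p+sR|$ in case (b). Lemma 1(b) gives the two limits.

Finally, $|\mathbf I_p+sR|/|\mathbf I_{p_0}+sR_\nu|$ is the determinant of
$$S=\mathbf I_{p-p_0}+sR_{\xi\xi}-s^2R_{\xi\nu}(\mathbf I_{p_0}+sR_\nu)^{-1}R_{\nu\xi}.$$
Hadamard's inequality gives $|S|\le\prod_jS_{jj}\le(1+s)^{p-p_0}$. Equality holds throughout exactly when $R_{\nu\xi}=0$ and $R_{\xi\xi}$ is diagonal. □

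## Appendix C Proofs in Section 3

*Proof of Theorem 2.* For the first assertion, let $\mathcal A$ be the set of positive definite matrices with $A_\nu=\mathbf I_{p_0}$. For the second, let it be the set of all positive definite matrices. In both cases $\mathcal A$ is convex and relatively open, and $f_{q_A}(A)$ is constant on $\mathcal A$ by (3). We must show that $k\ge\dim\mathcal A$. Let $\zeta(A)$ denote the minimizer.

First, $\zeta(\cdot)$ is injective. Suppose two distinct matrices $A,A'$ have the same minimizer, with shape $q$. Since (2) is affine in the matrix, $q$ is selected on the whole segment between them. Hence $f_q$ is constant on that segment. But its second derivative along the segment is $s^2/4$ times the variance of $u^\top(A'-A)u$ under a tilted density. This variance is positive, because the level sets of a nonzero quadratic form have Lebesgue measure zero. This is a contradiction.

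Second, $\zeta(\cdot)$ is continuous on some nonempty relatively open set. Write $U$ as a countable union of compact sets $U_j$, and put $\mathcal A_j=\{A\in\mathcal A:\zeta(A)\in U_j\}$. By continuity of the criterion, a limit of minimizers is a minimizer. Compactness and uniqueness then imply that $\mathcal A_j$ is closed in $\mathcal A$ and that $\zeta(\cdot)$ is continuous on it. By Baire's theorem, some $\mathcal A_j$ has nonempty interior.

We have found a continuous injection from an open subset of $\mathbb R^{\dim\mathcal A}$ into $\mathbb R^k$. Invariance of domain gives $k\ge\dim\mathcal A$. □

*Proof of Theorem 3(a).* All constants depend only on $a,b,K$.

*Step 1: a large convex set on which one shape is selected.* A $d\times d$ matrix with independent standard normal entries has expected operator norm at most $2\sqrt d$. Its norm is therefore at most $4\sqrt d$ with probability at least $1/2$. Its density is at most $1/2$, so the operator norm ball of radius $4\sqrt d$ has volume at least one. Hence $\operatorname{vol}(\mathcal D)\ge(8\sqrt d)^{-d^2}$.

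The set of $D$ at which a given shape is selected is an intersection of $\mathcal D$ with sets defined by affine inequalities. Thus one shape $q$ is selected throughout a convex set $\mathcal C$ with
$$\operatorname{vol}(\mathcal C)^{2/d^2}\ge M^{-2/d^2}/(64d). \tag{6}$$
Let $\mathbf D$ be uniform on $\mathcal C$. Its mean $\bar D$ belongs to $\mathcal C$. The denominator term in (3) does not depend on $D$, so
$$\operatorname{osc}(\mathcal S)\ge\frac{2\Gamma}{a-b},\qquad \Gamma=Ef_q(A_{\mathbf D})-f_q(A_{\bar D}). \tag{7}$$

*Step 2: reduction to linear forms.* Write $u=(x,y)\in\mathbb R^d\times\mathbb R^d$ and define the density
$$\tilde q(u)=q(u)\exp\{-s\,u^\top A_{\bar D}u/2-f_q(A_{\bar D})\}.$$
Jensen's inequality gives $f_q(A_{\bar D})\ge-3sKd/4$. Therefore
$$\tilde q(u)\le C_1^d\,e^{-s\|u\|^2/4},\qquad C_1=Ke^{3sK/4}.$$
Let $\tilde q_1$ be the marginal density of $x$. Integrating this bound over $y$, and applying Jensen's inequality to $\int e^{s\|u\|^2/8}\tilde q$, we find a constant $C_2$ with
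$$\tilde q_1\le C_2^d,\qquad \int\|u\|^2\tilde q(u)\,du\le C_2d. \tag{8}$$

Put $w_x=-s(\mathbf D-\bar D)^\top x$. Then
$$\Gamma=E\log\iint e^{w_x^\top y}\tilde q(x,y)\,dx\,dy\ge\int J(x)\tilde q_1(x)\,dx, \tag{9}$$
where
$$J(x)=E\log\int e^{w_x^\top y}\tilde q(y|x)\,dy.$$
Since $Ew_x=0$, Jensen's inequality gives $J(x)\ge0$.

*Step 3: $\mathbf D^\top x$ has large entropy for most $x$.* Let $\mathcal B=\{x:0<\|x\|^2\le4C_2d\}$. For a constant $c_2$ chosen below, put
$$F=\{x\in\mathcal B:N(\mathbf D^\top x)<c_2M^{-2/d^2}\},\qquad v=\operatorname{vol}(F).$$
Suppose $v>0$. Let the columns $x_1,\dots,x_d$ of a matrix $X$ be independent and uniform on $F$. Expanding the determinant and using the normal bound on entropy gives
$$E(\det X)^2=d!\,\det E(x_1x_1^\top)\ge d!\,v^2(2\pi e)^{-d}.$$
Since $d!\ge(d/e)^d$, we may fix $x_1,\dots,x_d\in F$ such that
$$|\det X|^{2/d}\ge d\,v^{2/d}/(2\pi e^2).$$

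The linear map $D\mapsto D^\top X$ has Jacobian $|\det X|^d$. By subadditivity of entropy,
$$\sum_{i=1}^dH(\mathbf D^\top x_i)\ge H(\mathbf D^\top X)=\log\operatorname{vol}(\mathcal C)+d\log|\det X|.$$
Together with (6), this gives
$$\max_iN(\mathbf D^\top x_i)\ge\frac{v^{2/d}M^{-2/d^2}}{256\pi^2e^3}.$$
All $x_i$ belong to $F$, so $v\le(256\pi^2e^3c_2)^{d/2}$. By (8), we can choose $c_2>0$ so that $F$ has $\tilde q_1$-probability at most $1/4$ for every $d$.

*Step 4: conclusion.* By (8) and Markov's inequality,
$$\|x\|^2+\int\|y\|^2\tilde q(y|x)\,dy\le4C_2d \tag{10}$$
holds with $\tilde q_1$-probability at least $3/4$. Also $\operatorname{vol}(\mathcal B)\le(8\pi eC_2)^{d/2}$. Hence, for a small constant $c_1>0$, the set $\{x\in\mathcal B:\tilde q_1(x)<c_1^d\}$ has probability at most $1/4$.

Thus, with probability at least $1/4$, the point $x$ satisfies (10), lies in $\mathcal B\setminus F$, and has $\tilde q_1(x)\ge c_1^d$. For such $x$,
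$$\tilde q(y|x)\le(C_1/c_1)^d,\qquad \|w_x\|^2\le4s^2C_2d,\qquad N(w_x)\ge s^2c_2M^{-2/d^2}.$$
The first bound shows that the conditional law of $y$ has $N\ge(c_1/C_1)^2/(2\pi e)$. Lemma 3 now gives $J(x)\ge c\,dM^{-2/d^2}$. The result follows from (7) and (9). □

*Proof of Theorem 3(b).* Put $\epsilon=3M^{-1/(d^2+2)}$. If $\epsilon>1$, use the single shape $\mathcal N(0,\mathbf I_{2d})$, whose oscillation is $O(d)$.

Otherwise take an $\epsilon$-net of $\mathcal D$ in operator norm with at most $(2/\epsilon)^{d^2}$ points. Take also a grid in $[1/3,3]$ that contains $1/3$, $1$ and $3$, has mesh at most $\epsilon^2$, and has at most $9/\epsilon^2$ points. Use the shapes $\mathcal N(0,\tau A_{D'}^{-1})$, with $D'$ in the net and $\tau$ in the grid. There are at most $(3/\epsilon)^{d^2+2}=M$ of them. Their covariance eigenvalues lie in $[2/9,6]$, so they are 12-regular.

Fix $D$ and let $(D',\tau)$ be selected. Let $e_1,\dots,e_{2d}\in[1/9,9]$ be the eigenvalues of $\tau A_{D'}^{-1}A_D$. The divergence is $\frac12\sum_i(e_i-1-\log e_i)$. Comparison with the nearest net point and $\tau=1$ gives
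$$\sum_i(e_i-1)^2\le C\epsilon^2d.$$
For fixed $D'$, the divergence is strictly convex in $\tau$ and is minimized at $\tau^*=2d/\operatorname{tr}(A_{D'}^{-1}A_D)\in[1/3,3]$. Hence $|\tau-\tau^*|\le\epsilon^2$, and
$$\Big|\sum_i(e_i-1)\Big|=2d\,|\tau/\tau^*-1|\le6\epsilon^2d.$$
By Taylor's theorem, uniformly in $D$,
$$f_{q_{A_D}}(A_D)=-\tfrac12\sum_i\log(1+se_i)=-d\log(1+s)+O(\epsilon^2d).\qquad\square$$

*Proof of Corollary 1.* By (3) and the central limit theorem for $\chi^2(d)$, critical values as in (a) exist exactly when $\operatorname{osc}(\mathcal S)=o(\sqrt d)$. Necessity now follows from Theorem 3(a).

For sufficiency, we may replace $M_d$ by $\min(M_d,d^{d^2})$. Then $M_d^{-2/(d^2+2)}\le d^{4/d^2}M_d^{-2/d^2}$, and Theorem 3(b) applies.

For (b), let $\chi^2_\alpha(d)$ be the upper $\alpha$ quantile. Validity requires $c_d\ge\chi^2_\alpha(d)+\sup_D\delta(A_D)$. Theorem 3(a) provides $\kappa>0$ and $D_d$ with
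$$\delta(A_{D_d})\le\sup_D\delta(A_D)-2\kappa d.$$
The power is then at most $\Pr\{\chi^2(d,\kappa d)>\chi^2_\alpha(d)+2\kappa d\}$, which tends to zero by Chebyshev's inequality. □

*Proof of Proposition 1.* The optimal mean is $\bar X$. Write the fitted covariance as $\Sigma/(bn)$, let $e_i$ be the eigenvalues of $\Sigma A$, and put $\beta=1-\gamma$. The criterion equals
$$\prod_ie_i^{\beta/2}(\gamma+\beta e_i)^{-1/2}.$$
Optimality under dilation shows that the numbers $z_i=e_i/(\gamma+\beta e_i)\in(0,1/\beta)$ have average one. Moreover,
$$\log(1+se_i)=\log\{1+(s\gamma-\beta)z_i\}-\log(1-\beta z_i).$$
The right side is strictly convex in $z_i$, because $-\beta<s\gamma-\beta\le\beta$. Hence $\sum_i\log(1+se_i)\ge p\log(1+s)$, with equality only if all $e_i=1$. The conclusion follows from
$$(a-b)(T^*-W)=p\log(1+s)-\sum_i\log(1+se_i).\qquad\square$$

## Appendix D Proofs in Section 4

*Proof of Theorem 4.* By (4) and Lemma 2, $\mathcal E_t=\log L_t-G(I)+o_P(1)$ for $t=a,b$. The constant $G(I)$ does not depend on $t$, so it cancels in $\mathcal E_a-\mathcal E_b$. The same holds in the null model. This proves the first assertion.

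Lemma 1(a) now gives $T^V=W_n+o_P(1)$, and Lemma 1(b) gives the limit.

In a normal location model with flat priors, invariance of $\mathcal Q$ gives $\mathcal E_t=\log L_t-G(A)$ exactly. Also
$$L_t=p_n(\bar X)^t\{2\pi/(tn)\}^{p/2}|A|^{-1/2}.$$
The analogous identities hold in the null model, and so $T^V=W$. □
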